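\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vn}{S}
\DeclareMathOperator{\expct}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{\textbf{Sharp thresholds for Quantum Learning via Information Theory}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bab Hadiashar, Nayak, and Sinha~\cite{BNS} showed that entropy estimates give optimal lower bounds for quantum PAC and agnostic learning, and that the standard entropy argument fails for the Quantum Coupon Collector problem. We show that a corrected argument is optimal in great generality. Take any finite family of pure or mixed states in dimension~$N$, with pairwise separation~$\eta$, and let~$T$ be the number of copies needed to identify a member. Whenever~$T \gg \eta^{-1}\ln(N/\eta)$, the conditional von Neumann entropy of the label given the copies determines~$T$ up to a factor~$1+o(1)$. Under the same condition the family has a sharp threshold: the optimal worst-case success probability rises from near~$0$ to near~$1$ within~$o(T)$ copies. The condition and our bound on the width of the threshold are both optimal. We also prove a threshold theorem for approximate learning, which covers PAC learning and the tomography of arbitrary classes of pure states.

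The main tool is a Fano inequality that does not involve the number of hypotheses. It turns the known entropy estimate for Quantum Coupon Collection into a lower bound with the optimal leading term, even for algorithms with vanishing probability of success.
\end{abstract}

\section{Introduction}
\label{sec-intro}

Imagine that a source emits copies of one state from a known family~$(\rho_x : x \in \cX)$. How many copies does it take to find~$x$? Exact learning of a concept class from quantum examples~\cite{BJ} under a fixed distribution is a problem of this kind. So are the learning of phase states~\cite{ABDY} and the Quantum Coupon Collector problem~\cite{ABCKRW}. Write~$T$ for the number of copies needed to succeed with probability~$2/3$ for every~$x$, write~$N$ for the dimension of one copy, and put
\[
\eta \quad\eqdef\quad 1 - \max_{x \ne y} \Tr\big(\sqrt{\rho_x}\sqrt{\rho_y}\,\big) \enspace, \qquad\qquad L \quad\eqdef\quad \ln (2N/\eta) \enspace.
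\]
In general~$T$ lies between~$\Omega(1/\eta)$ and~$O(\ln|\cX|/\eta)$~\cite{BK,HW,CDLNSW}. These bounds can be far apart, since~$\ln |\cX|$ may be exponential in the number of qubits. The ``pretty good measurement''~\cite{BK} locates~$T$ within a constant factor, provided one can analyse the matrix square roots it involves.

Lower bounds are most often sought by a simpler route. One bounds the Holevo information of~$t$ copies and compares it with the information that, by the Fano inequality, a successful learner must acquire. Arunachalam and de Wolf~\cite{AW} used this argument for quantum PAC and agnostic learning, lost a logarithmic factor, and obtained the optimal bounds by other means. Bab Hadiashar, Nayak, and Sinha~\cite{BNS} removed the loss by estimating the entropy of all~$t$ copies together. They also proved that the argument cannot give the right answer for Quantum Coupon Collection: there, the Holevo information is nearly maximal long before the state can be identified. For that problem they used the Holevo--Curlander bounds, and obtained a leading term that Nayak and Sinha~\cite{NS} later matched with an algorithm. Their work leaves open whether some other form of the entropy argument succeeds and, more broadly, whether entropy determines quantum sample complexity at all.

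We answer both questions. Let~$H(t)$ be the conditional entropy of~$x$ given~$t$ copies of~$\rho_x$, maximized over prior distributions. If a learner with~$t$ copies errs with probability~$\delta$, the Fano inequality gives~$H(t) \le \delta \ln|\cX| + \ln 2$. We show that a few more copies eliminate the term~$\ln|\cX|$. If~$t$ copies give success probability at least~$p$ for every~$x$, then for~$1 \le s \le t$,
\begin{equation}
\label{eq-intro-fano}
H(t+s) \quad\le\quad 16\, \frac{t}{s}\, \ln(2Nt)\, \ln\frac{17}{p}
\end{equation}
(Theorem~\ref{thm-fano}). Conversely, $a$ nats of conditional entropy can be removed with~$O((a+1)/\eta)$ further copies. So if~$\tau(a)$ is the least~$t$ with~$H(t) \le a$, then
\begin{equation}
\label{eq-intro-formula}
T \quad=\quad (1 + o(1))\, \tau(a) \qquad\text{whenever}\qquad L \ll a \ll \eta T \enspace.
\end{equation}
With no assumption on~$T$, entropy determines it up to a factor~$2$ and an additive~$O(L/\eta)$ (Theorem~\ref{thm-entropy}). The states need not be pure, and the family need not have any symmetry.

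The probability~$p$ enters Eq.~\eqref{eq-intro-fano} only through its logarithm, and this reflects a general threshold phenomenon. Let~$T(p)$ be the number of copies needed for worst-case success probability~$p$. We prove that every family satisfies
\begin{equation}
\label{eq-intro-window}
T(1-\delta) - T(\delta) \quad\in\quad O\!\left( \sqrt{\frac{T L}{\eta} \ln\frac1\delta} \;+\; \frac{L}{\eta}\ln\frac1\delta \right)
\end{equation}
(Theorem~\ref{thm-window}). For constant~$\delta$ this is tight, and there are families with~$T \in \Theta(L/\eta)$ that have no sharp threshold (Proposition~\ref{prop-tight}). As an example, $n$-qubit phase states of fixed degree~$d \ge 3$ have~$T \in \Theta(n^{d-1})$~\cite{ABDY}, and so a threshold of width~$O(n^{d/2})$. The Quantum Coupon Collector problem has~$T \in O(L/\eta)$, outside the range of Eq.~\eqref{eq-intro-formula}. Even so, Eq.~\eqref{eq-intro-fano} and the entropy estimate of Ref.~\cite{BNS} give its optimal leading term, together with a strong converse (Corollary~\ref{cor-coupon}).

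Finally, we consider approximate learning, with a loss given by the expectation of an observable. For constant~$p,\gamma,\delta$, a learner that uses~$t$ copies and has loss at most~$\epsilon$ with probability~$p$ yields one that uses~$(1+\gamma)t + O(\ln^2(Nt)/\epsilon)$ copies and has loss at most~$(1+\gamma)\epsilon$ with probability~$1-\delta$ (Theorem~\ref{thm-approx}). Amplification by repetition would instead multiply~$t$ by about~$p^{-1}\ln(1/\delta)$. We do not obtain an entropy formula in this setting, nor do we know whether the square on the logarithm is needed. None of our results concerns running time.

All of these results come from one lemma. Suppose a test accepts~$\rho^{\otimes t}$ with probability~$p$. Take~$t+s$ copies, discard~$s$ of them at random, add a minute amount of depolarizing noise, and apply the test. We show that~$\rho^{\otimes (t+s)}$ has almost no weight on the very small eigenvalues of the resulting operator. Discarding copies suppresses the components of a vector that differ from the product state in many places. The remaining components can be cancelled by a polynomial of degree about~$t/s$, which the noise applies with small but controlled probability.

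The closest precedents for Eq.~\eqref{eq-intro-fano} are the converses obtained from the blowing-up lemma~\cite{AGK,OW} and from reverse hypercontractivity~\cite{LHV,BDR}. These keep the number of copies fixed and lose a term of order at least~$\sqrt t$. Removing that much entropy by the method above costs~$\sqrt t/\eta$ copies, which is negligible only when~$T \gg 1/\eta^2$. Paying with discarded copies is what lets us reach the scale~$L/\eta$. The restoration of a disturbed state by a polynomial in a local Hamiltonian appears in the work of Kuwahara, Arad, Amico, and Vedral~\cite{KAAV}. Equation~\eqref{eq-intro-window} is a relative of the threshold theorem of Tillich and Z\'emor for codes~\cite{TZ}. Its form, and the plan of first making an entropy small and then spending~$1/\eta$ steps per nat, were suggested by the cutoff criteria of Salez and Pedrotti for Markov processes~\cite{Salez,PS}, whose proofs use curvature and varentropy.

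\paragraph{Organization of the paper.}
Section~\ref{sec-prelim} fixes notation and lists the known facts we use. Section~\ref{sec-sprinkling} proves the main lemma and the Fano inequality. Section~\ref{sec-identification} treats exact identification, and Section~\ref{sec-approx} treats approximate learning. The polynomial is constructed in Appendix~\ref{sec-poly}.

\section{Preliminaries}
\label{sec-prelim}

\paragraph{Some notation.}
Logarithms and entropies are natural, Hilbert spaces are finite dimensional, and implied constants are universal unless stated otherwise. We write~$[t] \eqdef \{1,\dotsc,t\}$, and~$v^*$ for the adjoint of a vector or an operator. A \emph{test\/} is an operator~$M$ with~$0 \le M \le \id$. For Hermitian~$R$, we write~$\{R \le a\}$ for the projection onto its eigenvectors with eigenvalue at most~$a$, and define~$\{R > a\}$ similarly.

\paragraph{Quantum information theory.}
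Background may be found in Ref.~\cite{Watrous}. An ensemble~$(\mu_x,\sigma_x)$ defines the state~$\omega^{AB} \eqdef \sum_x \mu_x |x\rangle\langle x| \otimes \sigma_x$ and the average~$\bar\sigma \eqdef \sum_x \mu_x\sigma_x$. Its conditional entropy~$\vn(A|B) \eqdef \vn(AB) - \vn(B)$ is the entropy of~$\mu$ minus the Holevo information. We use the following facts.
\begin{enumerate}
\item[(F1)] For positive definite~$R$ on~$AB$, we have~$\vn(A|B) \le -\Tr(\omega \ln R) + \ln \Tr\big((\id\otimes\bar\sigma)R\big)$. This is the Gibbs variational principle combined with the Golden--Thompson inequality.
\item[(F2)] (Hayashi and Nagaoka~\cite{HN}.) For a test~$P$ and~$Q \ge 0$,
\[
\id - (P+Q)^{-1/2}P(P+Q)^{-1/2} \quad\le\quad 2(\id - P) + 4Q \enspace.
\]
\item[(F3)] If~$\Omega_j \ge 0$ have total trace at most~$1$, there is a measurement~$(E_j)$ with
\[
\sum_j \Tr\big((\id - E_j)\Omega_j\big) \quad\le\quad \sum_{i\ne j} \big\lVert\sqrt{\Omega_i}\sqrt{\Omega_j}\big\rVert_1 \quad\le\quad \sum_{i \ne j} \Big(\Tr \sqrt{\Omega_i}\sqrt{\Omega_j}\Big)^{1/2} \enspace.
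\]
The first inequality is due to Barnum and Knill~\cite{BK}. The second is the H\"older inequality with exponents~$4,2,4$.
\item[(F4)] If~$K_i \ge 0$ and~$\sum_i K_i \le K$ with~$K$ invertible, then~$\norm{K^{-1/2}\sum_i K_i^{1/2} z_i}^2 \le \sum_i \norm{z_i}^2$ for all vectors~$z_i$. Indeed, the block row with entries~$K^{-1/2}K_i^{1/2}$ is a contraction.
\end{enumerate}

\paragraph{Identification.}
A \emph{family\/} is a finite list~$(\rho_x : x\in\cX)$ of at least two distinct states on~$\mathbb{C}^N$. Its parameters~$\eta \in (0,1]$ and~$L$ were defined in Section~\ref{sec-intro}. We let~$T(p)$ be the least~$t$ for which some measurement~$(M_x)$ has~$\Tr(M_x\rho_x^{\otimes t}) \ge p$ for all~$x$, and set~$T \eqdef T(2/3) \ge 1$. By the minimax theorem, $T(p) \le t$ if and only if every prior~$\mu$ admits a measurement on~$t$ copies with average success probability at least~$p$. We let~$H(t)$ be the maximum over~$\mu$ of~$\vn(A|B)$ for the ensemble~$(\mu_x,\rho_x^{\otimes t})$, and~$\tau(a)$ the least~$t$ with~$H(t) \le a$.

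For pure states~$\psi_x$, the Holevo information of~$t$ copies is the entropy of the Gram matrix with entries~$\sqrt{\mu_x\mu_y}\,(\psi_x^*\psi_y)^t$. The quantum example of a concept~$c$ under a distribution~$D$ is~$\sum_z \sqrt{D(z)}\,|z,c(z)\rangle$. For a class whose concepts have minimum distance~$\Delta$ under~$D$, we get~$\eta = 1-(1-\Delta)^2 \in [\Delta,2\Delta]$.

\paragraph{Approximate learning.}
A \emph{learning problem\/} consists of an arbitrary set~$\cS$ of states on~$\mathbb{C}^N$, with~$N \ge 2$, and a finite set of hypotheses~$b$, each with a test~$O_b$. The \emph{loss\/} of~$b$ on~$\rho$ is~$\Tr(O_b\rho)$. An~$(\epsilon,p)$-\emph{learner\/} measures copies of any~$\rho\in\cS$ and, with probability at least~$p$, outputs a hypothesis of loss at most~$\epsilon$. In PAC learning, proper or not, $O_b$ projects onto the labelled points that~$b$ misclassifies, and~$\cS$ holds the quantum examples for one distribution or for many. In pure state tomography, $b$ ranges over a net of unit vectors and~$O_b = \id - bb^*$.

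\section{Trading copies for confidence}
\label{sec-sprinkling}

In this section, we prove the lemma behind all our results and derive the Fano inequality from it.

\subsection{The main lemma}

For integers~$1 \le s \le t$, let~$\Phi$ be the following channel from~$t+s$ registers to~$t$ registers. It permutes the registers uniformly at random and discards the last~$s$. It then replaces each remaining register by the maximally mixed state, independently with probability~$1/(2t)$. The channel does not depend on the state being learnt, and its adjoint~$\Phi^*$ maps measurements to measurements. Put
\begin{equation}
\label{eq-kappa}
\kappa \quad\eqdef\quad 16\,\frac{t}{s}\,\ln(2Nt) \enspace.
\end{equation}

\begin{lemma}
\label{lem-main}
Let~$\rho$ be a state on~$\mathbb{C}^N$, $N \ge 2$, let~$M$ be a test with~$\Tr(M\rho^{\otimes t}) \ge p > 0$, and let~$R \eqdef \Phi^*(M)$. For every~$y \ge 0$,
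\[
\Tr\Big( \{R \le \e^{-y}\}\; \rho^{\otimes(t+s)} \Big) \quad\le\quad \frac{6}{p}\, \e^{-y/\kappa} \enspace.
\]
\end{lemma}

\begin{proof}
Let~$\psi \in \mathbb{C}^N\otimes\mathbb{C}^N$ purify~$\rho$. The adjoint of the channel~$\Phi$ for registers of dimension~$N^2$ maps~$M \otimes \id$ to~$R\otimes\id$. So we may assume that the state is the pure state~$\psi$ and that each register has dimension~$N^2$. Define
\[
\chi \quad\eqdef\quad \{R \le \e^{-y}\}\,\psi^{\otimes(t+s)} \enspace, \qquad\qquad w \quad\eqdef\quad \norm{\chi}^2 \quad=\quad \big(\psi^{\otimes(t+s)}\big)^*\chi \enspace.
\]
We have to bound~$w$. Note that~$\chi^*R\chi \le \e^{-y}w$. Since~$R$ commutes with permutations of the registers, $\chi$ is invariant under them. The idea is to rebuild~$\psi^{\otimes t}$ from~$\chi$ by operations that~$\Phi$ performs with appreciable probability.

We begin with the discarded registers. Let~$\chi' \eqdef \big(\id^{\otimes t}\otimes(\psi^*)^{\otimes s}\big)\chi$. Let~$Q_i$ be the projection~$\id - \psi\psi^*$ on register~$i$, and let~$Q_S \eqdef \prod_{i\in S}Q_i$. The operator~$K \eqdef \sum_i Q_i$, on any number of registers, counts those that are orthogonal to~$\psi$. Write~$\chi_j$ and~$\chi'_j$ for the components of~$\chi$ and~$\chi'$ with~$K=j$. By symmetry, $\chi_j$ is a sum of~$\binom{t+s}{j}$ orthogonal vectors of equal norm, one for each choice of the~$j$ registers. Exactly those choices that lie within~$[t]$ contribute to~$\chi'_j$. With~$r \eqdef t/(t+s)$, this gives
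\begin{equation}
\label{eq-damping}
\chi'_0 \;=\; w\,\psi^{\otimes t} \enspace, \qquad\qquad \norm{\chi'_j}^2 \;=\; \binom{t}{j}\binom{t+s}{j}^{-1}\norm{\chi_j}^2 \;\le\; r^j w \enspace.
\end{equation}

Next we cancel the components with~$j \ge 1$. For any integer~$d\ge0$, Lemma~\ref{lem-poly} provides a polynomial~$f(j) = \sum_{i=0}^d c_i\binom{j}{i}$ with~$|c_i| \le 2^i$ and~$(f(0)-1)^2 + \sum_{j\ge1} r^j f(j)^2 = r^{d+1}$. By Eq.~\eqref{eq-damping}, $\norm{f(K)\chi' - w\psi^{\otimes t}}^2 \le w\,r^{d+1}$. Since~$\norm{M^{1/2}\psi^{\otimes t}} \ge \sqrt p$, it follows that
\begin{equation}
\label{eq-lower}
\norm{M^{1/2}f(K)\chi'} \quad\ge\quad w\sqrt p - \sqrt{w\,r^{d+1}} \enspace.
\end{equation}

We now use the noise to bound the same norm from above. For~$S \subseteq [t]$, let~$\Psi_S$ replace the registers in~$S$ by the maximally mixed state. This channel is the average of the conjugations by the~$N^{4|S|}$ Weyl unitaries on these registers. The coefficients of~$Q_S$ in the Weyl basis have Euclidean norm at most~$1$. By the Cauchy--Schwarz inequality,
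\[
\norm{M^{1/2}Q_S\chi'}^2 \quad\le\quad N^{4|S|}\Tr\big(M\,\Psi_S(\chi'\chi'^*)\big) \enspace.
\]
The channel~$\Phi$ depolarizes exactly the set~$S$ with probability at least~$\frac12(2t)^{-|S|}$. Moreover, the partial trace of~$\chi\chi^*$ over the last~$s$ registers is at least~$\chi'\chi'^*$. Hence
\[
\tfrac12(2t)^{-|S|}\Tr\big(M\,\Psi_S(\chi'\chi'^*)\big) \quad\le\quad \Tr\big(M\,\Phi(\chi\chi^*)\big) \quad=\quad \chi^*R\chi \quad\le\quad \e^{-y}w \enspace.
\]
As~$\binom{K}{i} = \sum_{|S|=i}Q_S$, we have~$f(K) = \sum_{|S|\le d}c_{|S|}Q_S$. There are at most~$t^i$ sets of size~$i$, so
\begin{equation}
\label{eq-upper}
\norm{M^{1/2}f(K)\chi'} \quad\le\quad \sqrt{2\e^{-y}w}\;\sum_{i=0}^d \Big(2tN^2\sqrt{2t}\Big)^i \quad\le\quad \sqrt{2\e^{-y}w}\;(2Nt)^{2d} \enspace.
\end{equation}
The last step uses~$1 + N^2(2t)^{3/2} \le (2Nt)^2$.

Equations~\eqref{eq-lower} and~\eqref{eq-upper} yield
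\[
pw \quad\le\quad 2r^{d+1} + 4\e^{-y}(2Nt)^{4d} \enspace.
\]
Take~$d \eqdef \lfloor y/(8\ln(2Nt))\rfloor$. Since~$\ln(1/r) = \ln(1+s/t) \ge s/(2t)$, the first term is at most~$2\e^{-y/\kappa}$. The second is at most~$4\e^{-y/2} \le 4\e^{-y/\kappa}$.
\end{proof}

\subsection{A Fano inequality without the number of hypotheses}

\begin{theorem}
\label{thm-fano}
Suppose a measurement~$(M_x)$ has~$\Tr(M_x\rho_x^{\otimes t}) \ge p_x > 0$ for all~$x \in \cX$. For every prior~$\mu$ and every~$1\le s\le t$, the ensemble~$(\mu_x,\rho_x^{\otimes(t+s)})$ satisfies
\[
\vn(A|B) \quad\le\quad 16\,\frac ts\,\ln(2Nt)\,\sum_x\mu_x\ln\frac{17}{p_x} \enspace.
\]
\end{theorem}

\begin{proof}
The operators~$R_x \eqdef \Phi^*(M_x)$ sum to~$\id$. Each is positive definite, because~$M_x \ne 0$ and~$\Phi$ depolarizes all registers with positive probability. Apply~(F1) with~$R \eqdef \sum_x|x\rangle\langle x|\otimes R_x$. Its last term is~$\ln\Tr\bar\sigma = 0$, so
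\[
\vn(A|B) \quad\le\quad \sum_x\mu_x\Tr\big(\rho_x^{\otimes(t+s)}(-\ln R_x)\big) \enspace.
\]
By Lemma~\ref{lem-main}, the trace for a given~$x$ is at most
\[
\int_0^\infty\min\Big\{1,\,\frac{6}{p_x}\e^{-y/\kappa}\Big\}\,\mathrm{d}y \quad=\quad \kappa\ln\frac{6\e}{p_x} \quad\le\quad \kappa\ln\frac{17}{p_x} \enspace. \qedhere
\]
\end{proof}

\section{Identifying quantum states}
\label{sec-identification}

In this section, we characterize the sample complexity of identification by entropy and bound the width of its threshold.

\subsection{Technical preparations}

A classical learner that holds a list of~$\ell$ candidates can find the right one with~$O(\ln\ell/\eta)$ fresh samples. We will only have tests that accept~$\ell$ candidates on average. These tests need not commute, so there may be no measurement that produces the list. The next lemma shows that fresh copies finish the job all the same. Its first step is the hashing used for data compression with quantum side information~\cite{RR}.

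\begin{lemma}
\label{lem-list}
Let~$\delta\in(0,1/2]$ and~$\ell\ge1$. Let~$(\mu_x,\sigma_x)$ be an ensemble indexed by~$\cX$, and let~$P_x$ be tests with
\[
\sum_x\mu_x\Tr(P_x\sigma_x) \;\ge\; 1-\delta \qquad\text{and}\qquad \sum_x\Tr(P_x\bar\sigma) \;\le\; \ell \enspace.
\]
For some~$q\in O(\ln(\ell/\delta)/\eta)$ that depends only on~$\ell,\delta,\eta$, there is a measurement that identifies~$x$ from~$\sigma_x\otimes\rho_x^{\otimes q}$ with average error at most~$64\delta$.
\end{lemma}

\begin{proof}
Assign each~$x$ independently and uniformly to one of~$J \eqdef \lceil\ell/\delta\rceil$ groups. Within a group, use the measurement operators~$(\sum_yP_y)^{-1/2}P_x(\sum_yP_y)^{-1/2}$, where~$y$ ranges over the group. If the group of~$x$ is known, then by~(F2) the expected average error is at most~$2\delta+4\ell/J\le6\delta$. Fix an assignment that achieves this. After adjoining one fixed ancilla to all the~$\sigma_x$, the Naimark theorem gives projections~$\Pi_x$ that are mutually orthogonal within each group and satisfy
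\[
\sum_x\mu_x\Tr\big((\id-\Pi_x)\sigma_x\big) \quad\le\quad 6\delta \enspace.
\]

We use the fresh copies to find the group. Put~$\tilde\sigma_x \eqdef \mu_x\Pi_x\sigma_x\Pi_x$. Let~$\Sigma_j$ be the sum of~$\tilde\sigma_x$ over group~$j$, and~$\Omega_j$ the sum of~$\tilde\sigma_x\otimes\rho_x^{\otimes q}$ over that group. The summands have orthogonal supports, so square roots may be taken term by term. For~$i\ne j$, with~$x$ ranging over group~$i$ and~$y$ over group~$j$,
\begin{align*}
\Tr\sqrt{\Omega_i}\sqrt{\Omega_j} \quad&=\quad \sum_{x,y}\Tr\big(\sqrt{\tilde\sigma_x}\sqrt{\tilde\sigma_y}\,\big)\,\big(\Tr\sqrt{\rho_x}\sqrt{\rho_y}\,\big)^q \\
&\le\quad (1-\eta)^q\,\Tr\sqrt{\Sigma_i}\sqrt{\Sigma_j} \quad\le\quad \e^{-\eta q} \enspace.
\end{align*}
Here we used that all the traces are non-negative. Take~$q \eqdef \lceil(2/\eta)\ln(J^2/\delta)\rceil$. By~(F3) there is a measurement~$(E_j)$ with~$\sum_j\Tr((\id-E_j)\Omega_j)\le\delta$.

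The decoder measures with Kraus operators~$\sqrt{E_j}$, and then measures the projections~$\Pi_x$ of group~$j$. Fix~$x$, let~$j$ be its group, and let~$v$ purify~$\sigma_x\otimes\rho_x^{\otimes q}$. Set
\[
\alpha_x \;\eqdef\; \norm{(\id-\Pi_x)v} \enspace, \qquad\qquad \beta_x \;\eqdef\; \norm{(\id-E_j)^{1/2}\Pi_xv} \enspace.
\]
The~$\mu$-averages of~$\alpha_x^2$ and~$\beta_x^2$ are at most~$6\delta$ and~$\delta$. We have
\[
\norm{(\id-\sqrt{E_j})v} \quad\le\quad \norm{(\id-E_j)^{1/2}v} \quad\le\quad \alpha_x+\beta_x \enspace.
\]
So the probability of error on~$x$ is
\[
\norm{(\id-E_j)^{1/2}v}^2+\norm{(\id-\Pi_x)\sqrt{E_j}\,v}^2 \;\le\; (\alpha_x+\beta_x)^2+(2\alpha_x+\beta_x)^2 \;\le\; 10\alpha_x^2+4\beta_x^2 \enspace,
\]
and its average is at most~$64\delta$.
\end{proof}

With a one-dimensional register~$B$, $P_x = 1$ and~$\ell=|\cX|$, the lemma recovers the known bound~$T\in O(\ln|\cX|/\eta)$. The matrices~$\sqrt{\rho_x}$ are unit vectors in a real space of dimension~$N^2$, at pairwise distance at least~$\sqrt{2\eta}$. Comparing volumes gives~$|\cX|\le(1+\sqrt{2/\eta}\,)^{N^2}$. Therefore
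\begin{equation}
\label{eq-logT}
\ln(2NT) \quad\in\quad O(L) \enspace.
\end{equation}

\subsection{Sample complexity from entropy}

\begin{theorem}
\label{thm-entropy}
There is a universal constant~$C$ such that for every family and every~$a\ge CL$,
\[
\tau(a) \;\le\; \Big\lceil\Big(1+\frac{CL}{a}\Big)T\Big\rceil \qquad\text{and}\qquad T \;\le\; \tau(a)+\frac{Ca}{\eta} \enspace.
\]
In particular, $\tau(CL)/2\le T\le\tau(CL)+C^2L/\eta$. Along any sequence of families and levels~$a$ with~$a/L\to\infty$ and~$a/(\eta T)\to0$, we have~$T=(1+o(1))\,\tau(a)$.
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq-logT}, we can choose~$C$ so that~$CL\ge16\ln(2NT)\ln 26$. Apply Theorem~\ref{thm-fano} with~$t=T$, $p_x=2/3$ and~$s=\lceil CLT/a\rceil\le T$. It gives~$H(T+s)\le a$, which is the first inequality.

For the second, we convert a bound on entropy into tests, using a construction of Li~\cite{Li}.

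\begin{lemma}
\label{lem-tests}
If an ensemble~$(\mu_x,\sigma_x)$ has~$\vn(A|B)\le a$, then for every~$\delta\in(0,1/2]$ there are tests that satisfy the hypothesis of Lemma~\ref{lem-list} with~$\ell=\e^{(a+1)/\delta}$.
\end{lemma}

\begin{proof}
Take spectral decompositions~$\mu_x\sigma_x=\sum_i\lambda_{xi}u_{xi}u_{xi}^*$ and~$\bar\sigma=\sum_k\nu_kv_kv_k^*$, omitting zero eigenvalues. Draw~$(x,i,k)$ with probability~$\lambda_{xi}|v_k^*u_{xi}|^2$, and let~$Z\eqdef\ln(\nu_k/\lambda_{xi})$. Then~$\expct Z=\vn(A|B)$. Since~$\mu_x\sigma_x\le\bar\sigma$, we also have
\[
\expct\e^{-Z} \quad=\quad \sum_x\Tr\big((\mu_x\sigma_x)^2\bar\sigma^{-1}\big) \quad\le\quad \sum_x\mu_x \quad=\quad 1 \enspace.
\]
Thus~$\expct\max\{Z,0\}\le a+1$, and~$\Pr[Z>\ln\ell]\le\delta$ by the Markov inequality.

Let~$u'_{xi}\eqdef\{\bar\sigma\le\ell\lambda_{xi}\}\,u_{xi}$, and let~$P_x$ project onto the span of the~$u'_{xi}$ over all~$i$. Then
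\[
\sum_x\mu_x\Tr\big((\id-P_x)\sigma_x\big) \quad\le\quad \sum_{x,i}\lambda_{xi}\norm{u_{xi}-u'_{xi}}^2 \quad=\quad \Pr[Z>\ln\ell] \quad\le\quad \delta \enspace.
\]
For fixed~$x$, apply the Gram--Schmidt process to the~$u'_{xi}$ in increasing order of~$\lambda_{xi}$. The unit vector produced at step~$i$, if any, lies in the range of~$\{\bar\sigma\le\ell\lambda_{xi}\}$. Hence~$\Tr(P_x\bar\sigma)\le\ell\sum_i\lambda_{xi}=\ell\mu_x$, and these sum to~$\ell$.
\end{proof}

Now fix any prior and take~$\sigma_x=\rho_x^{\otimes\tau(a)}$ and~$\delta=1/192$. By Lemmas~\ref{lem-tests} and~\ref{lem-list}, $O((a+1)/\eta)$ further copies give average error at most~$1/3$. This number does not depend on the prior. The minimax theorem gives the second inequality, once~$C$ is large enough.
\end{proof}

\subsection{The threshold}

\begin{theorem}
\label{thm-window}
For every family and every~$\delta\in(0,1/3]$,
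\[
T(1-\delta)-T(\delta) \;\in\; O\big(\sqrt{TU}+U\big) \enspace, \qquad\text{where}\quad U \eqdef \frac L\eta\ln\frac1\delta \enspace.
\]
\end{theorem}

\begin{proof}
Let~$t\eqdef\max\{1,T(\delta)\}\le T$, and let~$(M_x)$ be a measurement on~$t$ copies with worst-case success probability at least~$\delta$. Choose~$s\eqdef\min\{t,\lceil\sqrt{tU}\,\rceil\}$. With~$\kappa$ as in Eq.~\eqref{eq-kappa}, define
\[
y \;\eqdef\; \kappa\ln(384/\delta^2) \enspace, \qquad\qquad P_x \;\eqdef\; \{\Phi^*(M_x)>\e^{-y}\} \enspace.
\]
By Lemma~\ref{lem-main}, $\Tr(P_x\rho_x^{\otimes(t+s)})\ge1-\delta/64$ for every~$x$. Also, $\sum_xP_x\le\e^y\sum_x\Phi^*(M_x)=\e^y\id$. So Lemma~\ref{lem-list} applies to every prior, with~$\ell=\e^y$ and with~$\delta/64$ in place of~$\delta$. By the minimax theorem and Eq.~\eqref{eq-logT},
\[
T(1-\delta) \quad\le\quad t+s+O(y/\eta) \quad=\quad t+s+O(tU/s) \enspace.
\]
Since~$U\ge1$, our choice of~$s$ gives the claim.
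\end{proof}

The theorem contains an exponential strong converse. For~$\gamma \in (0,1)$, a measurement on at most~$(1-\gamma)T$ copies has worst-case success probability at most~$3\exp(-\Omega(\gamma^2\eta T/L))$. We next show that the width cannot be improved, even for commuting states.

\begin{proposition}
\label{prop-tight}
There is a constant~$C'$ such that for all large~$n$ and all~$t_0\in[C'n,\,2^{n/4}]$, some family has
\[
L/\eta\in\Theta(n) \enspace, \qquad T\in\Theta(t_0) \enspace, \qquad T(2/3)-T(1/3)\in\Omega\big(\sqrt{TL/\eta}\,\big) \enspace.
\]
For~$t_0=C'n$, the last difference is~$\Omega(T)$.
\end{proposition}

\begin{proof}
Let~$D\eqdef\lceil(2-1/n)t_0\rceil$ and~$\cX\eqdef\mathbb{F}_2^D$. For each~$z\in[2^n]$, choose an independent uniformly random linear map~$G_z:\mathbb{F}_2^D\to\mathbb{F}_2^n$. The state~$\rho_x$ is diagonal, and describes the following sample. A uniformly random~$z$ is revealed. It is accompanied by all of~$G_zx$ with probability~$1/n$, and by only the first bit of~$G_zx$ otherwise. Thus~$N=2^n(2^n+2)$.

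By the Hoeffding inequality, except with probability~$2^D\exp(-2^n/8)\in o(1)$, each non-zero~$x$ makes the first bit of~$G_zx$ equal to~$1$ for at least a quarter of all~$z$. In that case~$\eta\ge1/4$ and~$L/\eta\in\Theta(n)$.

A sequence of~$t$ samples provides~$Y=t+(n-1)V$ linear equations for~$x$, where~$V$ is binomial with parameters~$t$ and~$1/n$. Suppose~$|t-t_0|\le c\sqrt{t_0n}$ for a small constant~$c>0$. Then~$|\expct Y-D|\le2c\sqrt{t_0n}+1$, and the standard deviation of~$Y$ is at least~$\frac12\sqrt{t_0n}$. The error in the Berry--Esseen theorem is~$O(\sqrt{n/t_0})$. So for small~$c$ and large~$C'$ and~$n$, each of the events~$Y\le D-10$ and~$Y\ge D+10$ has probability at least~$0.45$.

On the first event, a uniformly random~$x$ can be guessed with probability at most~$2^{-10}$, whatever the maps. Hence~$T>t_0+c\sqrt{t_0n}$. For the second event, take~$t=\lceil t_0-c\sqrt{t_0n}\,\rceil$. The sampled values of~$z$ are distinct with probability~$1-o(1)$. When they are, the equations are independent and uniform over the choice of maps, and~$D+10$ of them have rank~$D$ with probability at least~$1-2^{-10}$. By averaging, some choice of maps has~$\eta\ge1/4$ and gives rank~$D$ with probability at least~$1/3$. For this family, $T(1/3)\le\lceil t_0-c\sqrt{t_0n}\,\rceil$. Finally, $T\in O(t_0)$ by Theorem~\ref{thm-window}.
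\end{proof}

\subsection{Quantum Coupon Collection}

Here the family consists of the uniform superpositions over the~$k$-element subsets of~$[n]$, and~$m\eqdef n-k$. Lemma~4.13 of Ref.~\cite{BNS}, written in nats, gives the following estimate for the uniform prior. If~$1\le m\le n/40$, $c>0$, $m\ln m\le cn/10$, and~$B$ holds~$k\ln m-cn$ copies, then
\begin{equation}
\label{eq-BNS}
\vn(A|B) \quad\ge\quad \Big(\ln\frac nm-\frac{2m}n\Big)\e^{c/3}-\ln(m+1) \enspace.
\end{equation}
For large~$m$ this is a tiny fraction of~$\ln\binom nk$, so the usual Fano inequality does not detect it. Theorem~\ref{thm-fano} does.

\begin{corollary}
\label{cor-coupon}
If~$3\le m\le n/(40\ln n)$ and~$p\in(0,1)$, the Quantum Coupon Collector problem has
\[
T(p) \quad\ge\quad k\ln m-O\Big(n\ln\ln m+n\ln\ln\frac{17}p\Big) \enspace.
\]
\end{corollary}

\begin{proof}
Let~$t\eqdef T(p)+n$, and define~$c$ by~$t+n=k\ln m-cn$. It suffices to bound~$c$ from above, so assume~$c\ge1$. Then~$t\le n\ln m$. Equation~\eqref{eq-BNS} and Theorem~\ref{thm-fano} with~$s=n$ give
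\[
\tfrac12\,\e^{c/3}\ln\frac nm \quad\le\quad \ln n+16\,(\ln m)\,\ln(2n^2\ln m)\,\ln\frac{17}p \enspace.
\]
Since~$\ln n\le(1+\ln m)\ln(n/m)$, we get~$\e^{c/3}\in O\big((\ln m)^2\ln(17/p)\big)$.
\end{proof}

Increasing~$n$ with~$k$ fixed cannot make the problem easier, so a larger~$m$ may be replaced by~$\lfloor k/(80\ln k)\rfloor$. Writing~$m'\eqdef\min\{k,m\}$ and letting~$m'\to\infty$, we conclude that~$(1-o(1))\,k\ln m'$ copies are needed even to succeed with probability~$\exp(-(m')^{o(1)})$. Reference~\cite{BNS} proves this bound for success probability at least~$39/40$, and the algorithm of Ref.~\cite{NS} shows that its leading term is optimal.

\section{Approximate learning}
\label{sec-approx}

In this section, we extend the threshold phenomenon to learning problems with a loss.

\begin{theorem}
\label{thm-approx}
Let~$\epsilon,p\in(0,1]$ and~$\gamma,\delta\in(0,1/2]$. If a learning problem has an~$(\epsilon,p)$-learner that uses~$t\ge1$ copies, then it has a~$((1+\gamma)\epsilon,\,1-\delta)$-learner whose number of copies is
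\[
\lceil(1+\gamma)t\rceil \;+\; O\!\left(\frac{\ln^2(2Nt)\,\ln^2(1/(p\delta))}{\gamma^4\delta\,\epsilon}\right) \enspace.
\]
\end{theorem}

Lemma~\ref{lem-list} is of no use here, since many hypotheses may be close to the allowed loss. We instead reweight the hypotheses by a slowly varying function of their loss on fresh copies. The weights are those of the exponential mechanism~\cite{MT}, and their gentleness is the phenomenon behind the threshold search of B\u{a}descu and O'Donnell~\cite{BO}. We normalize them with the integral measurement of Beigi and Tomamichel~\cite{BT}.

\begin{proof}
We achieve failure probability~$8\delta$, which suffices after rescaling~$\delta$. Let~$(M_b)$ be the given learner, take~$s\eqdef\lceil\gamma t\rceil$, and put~$R_b\eqdef\Phi^*(M_b)$. With~$\kappa$ as in Eq.~\eqref{eq-kappa}, define
\[
y\eqdef\kappa\ln\frac6{p\delta} \enspace, \qquad y'\eqdef y+2\ln\frac1\delta \enspace, \qquad q\eqdef\Big\lceil\frac{32y'^2}{\gamma^2\delta\epsilon}\Big\rceil \enspace, \qquad \theta\eqdef\frac{2y'}{\gamma\epsilon q} \enspace.
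\]
Then~$\theta\le\gamma/4$ and~$4\theta^2\epsilon q\le\delta/2$. Define also
\[
c\eqdef\e^{-(1+\gamma/2)\theta\epsilon q} \enspace, \qquad \xi\eqdef\e^{-(1+\gamma)\theta\epsilon q} \enspace, \qquad a\eqdef\xi/\delta=\delta c\,\e^{-y} \enspace.
\]
The new learner uses~$t+s+q$ copies, which is within the stated bound. Let~$A_b\eqdef(\id-\theta O_b)^{\otimes q}$ and~$V\eqdef\sum_bR_b\otimes A_b$. The measurement operator for hypothesis~$b$ is
\[
E_b \quad\eqdef\quad \int_a^\infty(V+u)^{-1}(R_b\otimes A_b)(V+u)^{-1}\,\mathrm{d}u \enspace.
\]
These operators sum to~$V(V+a)^{-1}$. We count the remaining outcome, with operator~$a(V+a)^{-1}$, as a failure.

Fix~$\rho\in\cS$. Let~$v$ and~$\phi$ purify~$\rho^{\otimes(t+s)}$ and~$\rho^{\otimes q}$, and let~$\ell_b$ be the loss of~$b$. Call~$b$ \emph{good\/} if~$\ell_b\le\epsilon$, and \emph{bad\/} if~$\ell_b>(1+\gamma)\epsilon$. Since~$(\id-\theta O_b)^{-1}\le\id+\theta(1+2\theta)O_b$, we have
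\[
\alpha_b \;\eqdef\; \phi^*A_b\phi \;\le\; \e^{-\theta\ell_bq} \enspace, \qquad\qquad \beta_b \;\eqdef\; \phi^*A_b^{-1}\phi \;\le\; \e^{(1+2\theta)\theta\ell_bq} \enspace.
\]
Put~$c_b\eqdef0$ for bad~$b$, and~$c_b\eqdef1/\beta_b$ otherwise. A good~$b$ has~$c_b\ge c$, and a bad~$b$ has~$\alpha_b\le\xi$. If~$b$ is not bad, then~$\alpha_b\beta_b\le\e^{4\theta^2\epsilon q}\le1+\delta$. Consequently, for every~$b$, the vector~$f_b\eqdef(A_b^{1/2}-c_bA_b^{-1/2})\phi$ satisfies
\begin{equation}
\label{eq-fb}
\norm{f_b}^2 \quad=\quad \alpha_b-c_b \quad\le\quad \delta c_b+\xi \enspace.
\end{equation}
We compare~$V$ with~$W\eqdef\sum_bc_bR_b$, which does not act on the fresh copies. Let~$v_u\eqdef(W+u)^{-1}v$, and note that~$\norm{v_u}\le1/u$.

First consider the failure outcome. We can write
\[
v\otimes\phi \quad=\quad \sum_b(R_b\otimes A_b)^{1/2}\big(c_bR_b^{1/2}v_a\otimes A_b^{-1/2}\phi\big)+\sqrt a\,\big(\sqrt a\,v_a\otimes\phi\big) \enspace.
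\]
By~(F4) and the identity~$c_b^2\beta_b=c_b$,
\[
\norm{(V+a)^{-1/2}(v\otimes\phi)}^2 \quad\le\quad v_a^*(W+a)v_a \quad=\quad v^*(W+a)^{-1}v \enspace.
\]
Let~$R$ be the sum of~$R_b$ over good~$b$, so that~$W\ge cR$. Lemma~\ref{lem-main}, applied to the sum of~$M_b$ over good~$b$, gives~$v^*\{R\le\e^{-y}\}v\le\delta$. Inversion reverses the operator order, so the failure outcome has probability at most
\[
a\,v^*(cR+a)^{-1}v \quad\le\quad \delta+\frac a{c\,\e^{-y}} \quad=\quad 2\delta \enspace.
\]

Now consider the bad hypotheses. We have~$(V+u)(v_u\otimes\phi)=v\otimes\phi+g_u$, where
\[
g_u \quad\eqdef\quad \sum_b(R_b\otimes A_b)^{1/2}\big(R_b^{1/2}v_u\otimes f_b\big) \enspace.
\]
Thus~$(V+u)^{-1}(v\otimes\phi)=v_u\otimes\phi-(V+u)^{-1}g_u$. Let~$V'$ be the sum of~$R_b\otimes A_b$ over bad~$b$. Then~$\norm{V'^{1/2}(v_u\otimes\phi)}^2\le\xi/u^2$. Using~$V'\le V+u$, fact~(F4) and Eq.~\eqref{eq-fb}, we also get
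\[
\norm{V'^{1/2}(V+u)^{-1}g_u}^2 \quad\le\quad \norm{(V+u)^{-1/2}g_u}^2 \quad\le\quad \delta\,v_u^*Wv_u+\xi/u^2 \enspace.
\]
Finally, $\int_a^\infty v_u^*Wv_u\,\mathrm{d}u=v^*W(W+a)^{-1}v\le1$. So the probability of a bad output is
\[
\int_a^\infty\norm{V'^{1/2}(V+u)^{-1}(v\otimes\phi)}^2\,\mathrm{d}u \quad\le\quad 2\delta+\frac{4\xi}a \quad=\quad 6\delta \enspace. \qedhere
\]
\end{proof}

Because~$p$ may be very small, the theorem also lets incompatible learners share their copies. Suppose each of~$J$ sets of states has an~$(\epsilon,2/3)$-learner that uses~$t$ copies. Running one of them at random learns the union with~$p=2/(3J)$. For constant~$\gamma$ and~$\delta$, the union is therefore learnable to loss~$(1+\gamma)\epsilon$ from~$(1+\gamma)t+O(\ln^2(2Nt)\ln^2(2J)/\epsilon)$ copies.

\appendix

\section{A polynomial that isolates zero}
\label{sec-poly}

Here we construct the polynomial used in Lemma~\ref{lem-main}. It is a kernel polynomial for the geometric distribution, and a generating function gives its properties directly.

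\begin{lemma}
\label{lem-poly}
For every~$r\in(0,1)$ and integer~$d\ge0$, there is a real polynomial~$f(j)=\sum_{i=0}^dc_i\binom ji$ such that~$|c_i|\le2^i$ for all~$i$, and
\[
(f(0)-1)^2+\sum_{j\ge1}r^jf(j)^2 \quad=\quad r^{d+1} \enspace.
\]
\end{lemma}

\begin{proof}
Define the numbers~$f(j)$ by the expansion, valid for~$|z|<1$,
\[
F(z) \quad\eqdef\quad 1-\Big(\frac{r-z}{1-z}\Big)^{d+1} \quad=\quad \sum_{j\ge0}f(j)z^j \enspace.
\]
The function~$F$ is the quotient of~$(1-z)^{d+1}-(r-z)^{d+1}$ by~$(1-z)^{d+1}$, and this numerator has degree at most~$d$. So for all~$j\ge0$, the coefficient~$f(j)$ is given by a polynomial in~$j$ of degree at most~$d$.

On the circle~$|z|=\sqrt r$ we have~$|r-z|^2=r|1-z|^2$, and hence~$|F(z)-1|^2=r^{d+1}$. The Parseval identity on this circle is the claimed equation. It implies~$f(j)^2\le r^{d+1-j}\le1$ for~$1\le j\le d$. Also, $f(0)=1-r^{d+1}\in[0,1]$. The Newton formula~$c_i=\sum_{j=0}^i(-1)^{i-j}\binom ijf(j)$ now gives~$|c_i|\le2^i$.
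\end{proof}

\end{document}
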